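# Estimating the Signal of the Conformal Rank-Sum Test Faster Than Its Score Can Be Learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power of the conformal rank-sum test of Hu and Lei is governed by one number, the Gini mean difference $\delta$ of the conditional likelihood ratio. Their power analysis asks that this ratio have a bounded density and that its ranking be learned with regret $o(n^{-1/2})$. We ask whether a good ranking is needed in order to measure $\delta$. For $s$-Hölder densities in dimension $d$ with unknown covariate shift, we show that the minimax rate for estimating $\delta$ is, up to logarithms,
$$n^{-1/2}+n^{-4s/(4s+d)}+n^{-2(1+\beta)s/(2s+d)},$$
where $\beta$ is the regularity of the density of the likelihood ratio. If that density is only known to be bounded, no estimator improves on the rate of the rank sum. If it is also unimodal, the smoothness required for root-$n$ confidence intervals drops from $d/2$ to $d/4$. For monotone likelihood ratios, the minimax exponent has a phase in which its numerator is quadratic in $s$. One estimator attains all these rates without knowing $\beta$. Without covariates, the results give the minimax rates for the optimal area under the ROC curve.

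## 1 Introduction

Let $\{(X_{ki},Y_{ki})\}_{i=1}^n$, $k=1,2$, be independent iid samples from distributions $P_k$ with densities $f_k$. Define the marginal and conditional density ratios
$$g(x)=\frac{f_{2,X}(x)}{f_{1,X}(x)},\qquad v(x,y)=\frac{f_1(y|x)}{f_2(y|x)}.$$
Hu and Lei (2020) test whether $v\equiv1$ by ranking the observations with an estimate of $v$ and weighting them with an estimate of $g$. Their measure of signal strength is
$$\delta=\mathbb E|V-V'|,\qquad V=v(Z),\quad V'=v(Z'),\quad Z,Z'\overset{iid}\sim P_2 .$$
This number is also of interest outside the testing problem.

**Example 1: The size of a violation of covariate shift.** A rejection does not say whether the conditional distributions differ enough to matter. Hu and Lei show that their average total variation distance lies between $\delta/4$ and $\delta/2$. An upper confidence limit for $\delta$ therefore certifies that reweighting the training data is approximately correct.

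**Example 2: The best achievable ranking.** When there is no covariate, $1/2+\delta/4$ is the largest area under the ROC curve (AUC) of any score that separates $P_1$ from $P_2$. It tells us how much a given classifier could still be improved.

Earlier estimators are of two kinds. Those of the first kind evaluate a learned score. They include the rank sum of Hu and Lei, its de-biased version (Chen and Lei, 2024), and the AUC estimator of Williamson et al. (2023), whose theory requires the score to converge faster than $n^{-1/4}$. Without such accuracy, a learned score gives only a lower bound (Liu, 2021; Chen and Lei, 2026). Estimators of the second kind use observed likelihood ratios or soft labels (Hajek and Kang, 2022; Ushio et al., 2026), which we do not have.

Can $\delta$ be estimated accurately when no learned score comes close to attaining it? The answer depends on the distribution of $V$. The table gives the minimax rate $n^{-\kappa}$, up to logarithms, for $s$-Hölder densities in dimension $d$.

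| Condition | Exponent $\kappa$ |
|---|---|
| $V$ has a bounded density | $\min\{\frac12,\frac{2s}{2s+d}\}$ |
| This density also has regularity $\beta\in[0,1]$ | $\min\{\frac12,\frac{4s}{4s+d},\frac{2(1+\beta)s}{2s+d}\}$ |
| $v$ has slope bounded below in one response coordinate, $s>1$ | $\min\{\frac12,\frac{2s^2}{2s+d},\frac{3s}{2s+d}\}$ |

Three consequences follow. First, under the bounded density condition of Hu and Lei, root-$n$ estimation is impossible by any method when $s<d/2$. Second, a little more regularity separates estimation from learning. For every $s\in(d/4,d/2)$ there are models in which we obtain uniformly valid root-$n$ confidence intervals, while every learned score has polynomially larger regret. Third, our estimator adapts to the regularity of $V$ and needs no knowledge of $g$. To our knowledge these rates are new even in the setting of Example 2.

**Related work in functional estimation.** The rate $n^{-4s/(4s+d)}$ is that of quadratic functionals (Bickel and Ritov, 1988; Birgé and Massart, 1995). Our multiresolution estimator of products builds on the treatment of cubic functionals by Kerkyacharian and Picard (1996) and Tchetgen et al. (2008). Those results do not apply directly, because $\delta$ has a kink wherever two values of $v$ agree. For a kink at a known location, moment-matching lower bounds were developed by Lepski et al. (1999), Cai and Low (2011) and Han et al. (2020). Fast rates for ranking regret are studied by Clémençon et al. (2008) and Clémençon and Robbiano (2011).

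Our main lower bound combines moment matching with oscillating perturbations of the kind used in deconvolution (Fan, 1991). It needs a smooth function that is nearly flat on many small cubes and yet has regularly distributed values. We construct one in the spirit of Whitney (1935), and analyze it by the Fourier method for occupation densities (Berman, 1969).

## 2 Background

### 2.1 Problem formulation

Write $z=(x,y)\in[0,1]^d$ with $d\ge2$. The last coordinate $z_d$ belongs to $y$, and $x$ may be absent. For $s>0$, the Hölder norm $\|f\|_{C^s}$ is the largest supremum norm of the derivatives of order at most $\lceil s\rceil-1$, plus the largest $(s-\lceil s\rceil+1)$-Hölder seminorm of those of top order.

**Assumption 1.** For a known $L\ge2$, both $f_1$ and $f_2$ belong to $\mathcal H=\{f:\|f\|_{C^s}\le L,\ f\ge1/L\}$.

Then $V$ takes values in $I=[0,L^4]$. Let $F$ be its distribution function.

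**Assumption 2.** For some $M\ge4$ and $\beta\in[0,1]$, $F$ has a density $\rho\le M$ with $\|\rho(\cdot+u)-\rho\|_{L^2(\mathbb R)}\le M|u|^\beta$ for all $u$.

For $\beta=0$ this says only that $\rho$ is bounded. A density of bounded variation, such as a bounded unimodal density, satisfies it with $\beta=1/2$ and a suitable $M$, because $\|\rho(\cdot+u)-\rho\|_2^2\le\|\rho\|_\infty\mathrm{TV}(\rho)|u|$.

Let $\mathcal P_\beta$ be the set of pairs $(P_1,P_2)$ satisfying both assumptions. Constants $c,C>0$ depend only on $(s,d,L,M,\beta)$ and may change between occurrences. We write $A\lessapprox B$ for $A\le C(\log n)^CB$. Throughout, $n$ is sufficiently large.

### 2.2 The weighted rank sum

For a fixed score $\tilde v$, the weighted rank sum averages $g(X_{1i})\mathbf 1\{\tilde v(Z_{1i})<\tilde v(Z_{2j})\}$ over $i,j$, with ties broken at random. Since $gf_1=vf_2$, its mean is $1/2-\delta[\tilde v]/4$, where
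$$\delta[\tilde v]=\mathbb E\big[(V-V')\,\mathrm{sgn}\{\tilde v(Z)-\tilde v(Z')\}\big]\le\delta .$$
So even with known weights, a sample-split rank sum underestimates $\delta$ by the *regret* $\delta-\delta[\tilde v]$. Proposition 1 of Hu and Lei assumes that this regret is $o_P(n^{-1/2})$.

## 3 A higher-order estimator of the signal

### 3.1 Linearizing in the distribution of $V$

For a distribution function $G$, put $\Gamma(G)=2\int G(1-G)$, so that $\delta=\Gamma(F)$. We use the energy distance identity (Székely and Rizzo, 2013).

**Lemma 1.** Let $\hat F$ be a distribution function with finite mean, and let $\hat k(t)=\int|t-t'|\,d\hat F(t')$. Then
$$\delta=2\,\mathbb E\hat k(V)-\Gamma(\hat F)-2\|\hat F-F\|_2^2 .$$

This follows by expanding $\mathbb E\hat k(V)=\int\{F(1-\hat F)+\hat F(1-F)\}$. To turn the identity into an estimator, we have three tasks.

1. Estimate weighted integrals of products of densities, where the weight may be rough.
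2. Use these to estimate $\mathbb Ek(V)$ for a rapidly varying function $k$.
3. Find an $\hat F$ whose error is smaller than the error in $v$ itself.

The next three subsections take them in order.

### 3.2 Estimating products

Regard $p=(p_1,p_2,p_3,p_4)=(f_1,f_2,f_{1,X},f_{2,X})$ as four densities on $[0,1]^d$. All belong to $\mathcal H$, and $v=\nu(p)$ with $\nu(p)=p_1p_4/(p_2p_3)$.

Given $m$ observations from each population, let $\hat P_1,\hat P_2$ be their empirical measures. Let $\hat P_3,\hat P_4$ be the empirical measures of their covariates, multiplied by Lebesgue measure in $y$. For bounded $\psi$,
$$\mathbb E\,\hat P_i\psi=\int\psi p_i,\qquad \mathrm{Var}(\hat P_i\psi)\le L\|\psi\|_2^2/m. \tag{1}$$
Set
$$\varepsilon=n^{-s/(2s+d)},\quad \Delta=\varepsilon^{d/(4s+d)},\quad \Lambda=\lceil s^{-1}\log_2(1/\Delta)\rceil,\quad \tau=\varepsilon\log^4n,\quad J=\lceil2\log n\rceil .$$
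These choices give
$$\varepsilon^2\Delta^2=n^{-4s/(4s+d)},\qquad n^{-1/2}2^{d\Lambda/2}\asymp\varepsilon\Delta^2. \tag{2}$$

For $l\ge0$, let $\Pi_l$ be the $L^2$ projection onto piecewise polynomials of degree at most $\lceil s\rceil-1$ on the grid of side $2^{-l}/\lceil\varepsilon^{-1/s}\rceil$. It acts on measures through its kernel. Put $\Pi_{-1}=0$ and $D_l=\Pi_l-\Pi_{l-1}$.

Suppose that pilot estimates $\hat p_i\in\mathcal H$ have been computed from separate data, and let $u_i=p_i-\hat p_i$. For a known bounded weight $w$ and $2\le j\le J$, consider
$$A=\int w\,u_{i_1}\cdots u_{i_j}=\sum_{l_1,\dots,l_j\ge0}\int w\prod_{r=1}^j D_{l_r}u_{i_r}.$$
We keep the terms with $\sum_rl_r-\max_rl_r\le\Lambda$. Let $r^*$ be the first position at which the maximum is attained. Given $r^*$ and the other levels, $l_{r^*}$ ranges over all integers that are at least
$$l^\circ=\max\Big\{\max_{r<r^*}(l_r+1),\ \max_{r>r^*}l_r\Big\}.$$
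Split the available data into $J$ equal blocks, and let $\hat U_r=\hat P_{i_r}-\hat p_{i_r}dz$ be computed from block $r$. Define
$$\hat A=\sum_{r^*=1}^j\ \sum_{\sum_{r\ne r^*}l_r\le\Lambda}\ \int(\mathrm{Id}-\Pi_{l^\circ-1})\Big[w\prod_{r\ne r^*}D_{l_r}\hat U_r\Big]\,d\hat U_{r^*}. \tag{3}$$
The blocks are independent and the projections are self-adjoint, so $\hat A$ is unbiased for the sum of the retained terms. The finest factor is never truncated, which is why $w$ need not be smooth.

### 3.3 Estimating $\mathbb Ek(V)$

Let $k$ be an entire function that is real on $\mathbb R$. We have $\mathbb Ek(V)=\int p_2\,k(\nu(p))\,dz$. For $\alpha\in\mathbb N^4$, let $w_\alpha(z)$ be the Taylor coefficient of $\omega\mapsto\omega_2k(\nu(\omega))$ at $\omega=\hat p(z)$. Define
$$\hat\Psi(k)=\int w_0\,dz+\sum_{i=1}^4\int w_{e_i}\,(d\hat P_i-\hat p_i\,dz)+\sum_{2\le|\alpha|\le J}\hat A_\alpha, \tag{4}$$
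where $\hat A_\alpha$ is the estimate (3) of $\int w_\alpha u^\alpha$. The linear term uses all the available data, without division into blocks.

### 3.4 The estimation algorithm

We apply (4) twice. The first application estimates a smoothed version of $F$, and the second estimates the expectation in Lemma 1. Let $\Phi$ be the standard normal distribution function and $\phi_\tau$ the $N(0,\tau^2)$ density.

**Algorithm 1.**

1. Split each sample into three parts, the first two of size $\lceil n/\log n\rceil$.
2. On the first part, choose $\hat p_i$ closest to $\Pi_0\hat P_i$ from a finite $n^{-1}$-net of $\mathcal H$, in supremum norm.
3. On the second part, compute $\tilde F(t)=\hat\Psi\big(\Phi\{(t-\cdot)/\tau\}\big)$ for $t\in I$.
4. Let $F^\circ$ be the $L^2(I)$ projection of $\tilde F$ onto the distribution functions of laws on $I$. Put $\hat F=F^\circ*\phi_\tau$, and define $\hat k$ as in Lemma 1.
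5. On the third part, compute $\hat\delta=2\hat\Psi(\hat k)-\Gamma(\hat F)$ and truncate it to $[0,2]$.

For a standard error, take the coefficients from Step 5 and put
$$\hat\psi_i(x,y)=2w_{e_i}(x,y)+2\int w_{e_{i+2}}(x,y')\,dy',\qquad i=1,2.$$
Let $\hat\sigma^2$ be the sum over $i$ of the empirical variance of $\hat\psi_i$ on the third part of sample $i$. Neither $\beta$ nor $M$ is used.

## 4 Asymptotic Properties

### 4.1 Upper bound and confidence intervals

Define
$$\kappa=\min\Big\{\frac12,\ \frac{4s}{4s+d},\ \frac{2(1+\beta)s}{2s+d}\Big\},\qquad s_\beta=\max\Big\{\frac d4,\ \frac d{2+4\beta}\Big\}.$$
Let $k_0(t)=\mathbb E|t-V|$ and $\mu(x)=\mathbb E_{P_1}[k_0'(v(X,Y))\mid X=x]$. Put
$$\psi_1=2g\{k_0'(v)-\mu\},\qquad \psi_2=2\{k_0(v)-vk_0'(v)+\mu\},\qquad\sigma^2=\mathrm{Var}_{P_1}\psi_1+\mathrm{Var}_{P_2}\psi_2 .$$

**Theorem 1.** The output of Algorithm 1 satisfies $\sup_{\mathcal P_\beta}\mathbb E|\hat\delta-\delta|\lessapprox n^{-\kappa}$. If $s>s_\beta$, then this risk is $O(n^{-1/2})$, and, uniformly over $\mathcal P_\beta$,
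$$\hat\sigma/\sigma\to1\ \text{in probability},\qquad\sqrt n(\hat\delta-\delta)/\hat\sigma\rightsquigarrow N(0,1).$$

Up to centering, $\psi_1$ and $\psi_2$ are $-4$ times the influence functions of the de-biased rank sum of Chen and Lei (2024) evaluated at the true score. For $s>s_\beta$ we therefore match the accuracy of that statistic without knowing the score.

### 4.2 Lower bounds

From now on, $M$ is at least a sufficiently large constant depending on $(s,d,\beta)$.

**Theorem 2.** Every estimator $\tilde\delta$ satisfies
$$\sup_{\mathcal P_\beta}\mathbb P\big(|\tilde\delta-\delta|\ge cn^{-\kappa}/\log^4n\big)\ge1/4 .$$
This holds even if it is known that $P_2$ is uniform and $g\equiv1$. In particular, uniform root-$n$ estimation is impossible when $s<s_\beta$.

The last term in $\kappa$ has the following origin. The data determine $v$ only to accuracy $\varepsilon$, and a ripple in $\rho$ of slightly shorter wavelength can be invisible. Assumption 2 allows this ripple to have height $\varepsilon^\beta$. It then changes $F$ by $\varepsilon^{1+\beta}$, and the quadratic term in Lemma 1 by $\varepsilon^{2+2\beta}$.

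Learning a score does not benefit from $\beta$ in this way.

**Proposition 1.** If $1+\beta<d/(2s)$, then every score $\tilde v$ computed from the two samples satisfies
$$\sup_{\mathcal P_\beta}\mathbb P\big(\delta-\delta[\tilde v]\ge cn^{-2s/(2s+d)}\big)\ge1/30 .$$

When $d/4<s<d/2$ and $d/(4s)-1/2<\beta<d/(2s)-1$, both Proposition 1 and the normal limit in Theorem 1 apply. Take $d=7$, $s=2$ and $\beta=1/2$ as an example. Every sample-split rank sum has worst-case bias at least of order $n^{-4/11}$, while Algorithm 1 gives intervals of length $O(n^{-1/2})$.

### 4.3 Monotone likelihood ratios

A familiar source of regularity is a likelihood ratio that increases in the response. For $s>1$, let $\mathcal P_{\rm mon}$ consist of the pairs satisfying Assumption 1 and $\partial v/\partial z_d\ge1/M$. Put
$$\kappa_{\rm mon}=\min\Big\{\frac12,\ \frac{2s^2}{2s+d},\ \frac{3s}{2s+d}\Big\}.$$

**Theorem 3.** The risk bound of Theorem 1 and the lower bound of Theorem 2 hold over $\mathcal P_{\rm mon}$, with $\kappa_{\rm mon}$ in place of $\kappa$. The normal limit holds uniformly if $s>d/4$ and $4s^2>2s+d$.

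## 5 Discussion

Our rates are sharp up to powers of $\log n$. We have not determined those powers, or whether the root-$n$ rate is attainable at $s=s_\beta$. Algorithm 1 needs $s$ and $L$, and it is intended to establish what is statistically possible. A computationally convenient version remains to be developed.

Assumption 2 excludes the null hypothesis, under which $V$ is constant. The intervals of Theorem 1 thus measure the size of a departure from covariate shift, and they complement the test of Hu and Lei. It would be useful to have intervals that remain valid as the distribution of $V$ degenerates.

## Appendix A. Auxiliary lemmas

### A.1 The product estimator

Put $b=\varepsilon\log^3n$.

**Lemma 2.** Suppose that $\max_i\|u_i\|_\infty\le C\varepsilon\log n$, and that (3) is computed from at least $n/\log n$ observations from each population. Then, given the pilots,
$$\{\mathbb E(\hat A-A)^2\}^{1/2}\le b^j\big\{\Delta^2\|w\|_2+\mathbf 1(j\ge3)\,\Delta\|w\|_1\big\},\qquad2\le j\le J.$$

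*Proof.* Each block has size $m\ge cn/\log^2n$. The kernel of $\Pi_l$ satisfies $\|\Pi_l(z,\cdot)\|_2^2\le C2^{ld}\varepsilon^{-d/s}=C2^{ld}n\varepsilon^2$. Let $B=C\varepsilon\log n$. Piecewise polynomial approximation and (1) give
$$\|(\mathrm{Id}-\Pi_{l-1})u_i\|_\infty+\|D_lu_i\|_\infty\le B2^{-ls},\qquad\mathbb E\{D_l\hat U_r(z)\}^2\le B^22^{ld}. \tag{5}$$

The absolute bias is at most $\|w\|_1B^j\sum2^{-s(l_1+\dots+l_j)}$, with the sum over the omitted tuples. For $j=2$ both levels exceed $\Lambda$, so the sum is at most $C\Delta^2$. In general the total level exceeds $\Lambda$, so the sum is at most
$$2^{-s\Lambda(1-1/\log n)}\Big(\sum_{l\ge0}2^{-sl/\log n}\Big)^j\le\Delta(C\log n)^j .$$

For the variance, consider one summand $S$ of (3), and condition on all blocks other than $r^*$. The operator $\mathrm{Id}-\Pi_l$ is an $L^2$ contraction. By (1), (5) and independence, the expected conditional variance is at most
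$$\frac Lm\int w^2\prod_{r\ne r^*}\mathbb E(D_{l_r}\hat U_r)^2\le\frac Lm\|w\|_2^2B^{2(j-1)}2^{d\Lambda}. \tag{6}$$
The conditional mean is $\int w\,\{(\mathrm{Id}-\Pi_{l^\circ-1})u_{i_{r^*}}\}\prod_{r\ne r^*}D_{l_r}\hat U_r$. As a function of block $r$, it is the $\hat U_r$-integral of $D_{l_r}$ applied to the remaining factors. Since $D_{l_r}$ is also a contraction, its expected variance over that block is at most the right side of (6). By the Efron–Stein inequality, $\mathrm{Var}\,S$ is at most $j$ times that bound.

There are at most $j(\Lambda+1)^{j-1}$ summands. By (2), the standard deviation of $\hat A$ is therefore at most
$$C(\log n)^{5/2}(C\varepsilon\log^2n)^{j-1}\varepsilon\Delta^2\|w\|_2 .$$
Adding the bias and using $\|w\|_1\le\|w\|_2$ proves the claim. ∎

### A.2 Indistinguishable perturbations

In all lower bounds $P_2$ is uniform and $f_1=1+W$ with $W\circ\iota=-W$. Unless stated otherwise, $\iota$ adds $1/2$ to $z_d$ modulo one. Then $g\equiv1$, $v=1+W$ and $\delta=\iint|W(z)-W(z')|\,dz\,dz'$.

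Partition $[0,1]^d$ into cubes $Q$ of side $h=2^{-K}$, and call $Q\cup\iota Q$ a *cell*. Fix a smooth function from $[0,1]$ to $[0,1]$ that is symmetric about $1/2$, vanishes near the endpoints, and equals one on $[1/4,3/4]$. Let $\chi_Q$ be its $d$-fold tensor product rescaled to $Q$, and let $\chi=\sum_Q\chi_Q$. We use
$$W=W_0+a\sum_Q\eta_Q\chi_Q,\qquad a=c_0h^s,\qquad\eta_{\iota Q}=-\eta_Q\in[-1,1]. \tag{7}$$
Here $W_0\circ\iota=-W_0$ and $|W_0|\le1/4$. The constant $c_0$ is small enough that the second term has Hölder norm at most $1/4$.

Changing $\eta$ on one cell changes $\delta$ by at most $8ah^d$. If $W_0$ is fixed and the cells are independent, the Efron–Stein inequality gives
$$\mathrm{Var}\,\delta\le Ca^2h^d. \tag{8}$$

We use the standard *two-prior argument*. Suppose that two priors induce laws of the data within total variation distance $1/4$. Suppose that each gives mass at least $7/8$ to members of the model whose $\delta$ is within $G/4$ of a center, and that the two centers differ by at least $G$. Then every estimator errs by at least $G/4$, with probability at least $1/4$, somewhere in the model. Otherwise the test that selects the nearer center would have error probabilities summing to less than $3/4$.

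Let $R=2\lceil\log n\rceil$ and $T=\pi R/a$. Let $q$ be the density of the average of $R$ independent $U(-1,1)$ variables. Its characteristic function is
$$S(t)=\{\sin(t/R)/(t/R)\}^R .$$
This function is nonnegative, is at least $1/2$ on $[-1,1]$, and has zeros of order $R$ at $\pm\pi R$. Hence
$$\int\eta^j\cos\{T(\theta+a\eta)\}\,q(\eta)\,d\eta=0\qquad(0\le j<R,\ \theta\in\mathbb R). \tag{9}$$

Take an $\iota$-invariant family $\mathcal G$ of cubes, with numbers $\theta_{\iota Q}=-\theta_Q$. For $|\lambda|\le1$, let $\mathcal M_\lambda$ be the prior with independent cells under which $\eta_Q$ has density
$$q(\eta)\big[1+\lambda\mathbf 1(Q\in\mathcal G)\cos\{T(\theta_Q+a\eta)\}\big]. \tag{10}$$
Finally, put $A_t(z)=S(a\{t\chi(z)-T\})$. For $|t-T|\le1/a$, this nonnegative function is at least $1/2$ wherever $\chi=1$.

**Lemma 3.** Fix $W_0$, and let $h\asymp n^{-1/(2s+d)}$ with $8nh^da^2\le1$. Suppose that $\mathcal M_0$, $\mathcal M_\lambda$ and $\mathcal M_{-\lambda}$ each give mass at least $0.99$ to a model. Put
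$$G=\frac{\lambda^2}{T^2}\int_{|t-T|\le1/a}\Big|\sum_{Q\in\mathcal G}\int_Qe^{\mathrm i(tW_0-T\theta_Q)}A_t\,dz\Big|^2dt .$$
If $\sqrt n\,G\to\infty$, then every estimator errs by at least $cG$, with probability at least $1/4$, somewhere in that model.

*Proof.* We first compare the laws of the data. Every density $1+W$ assigns to a cell its volume, which is at most $2h^d$. We may therefore condition on the cell of each observation, after which the cells are independent.

In a cell with $m$ observations, the likelihood ratio of the mixture relative to $\eta=0$ is
$$\sum_{N\subset\{1,\dots,m\}}a^{|N|}\,\mathbb E\eta_Q^{|N|}\prod_{i\in N}\frac{\chi_Q-\chi_{\iota Q}}{1+W_0}(z_i).$$
Under $\eta=0$ each factor has mean zero and modulus at most $2$, so the summands are orthogonal. By (9), the squared $L^2$ distance between any two of the three likelihood ratios is at most $4\sum_{j\ge R}\binom mj(4a^2)^j$. Since $\mathbb E\binom mj\le(2nh^d)^j/j!$, its expectation is at most $8/R!$. Summing over the cells bounds the total variation distance by $h^{-d}(8/R!)^{1/2}=o(1)$.

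We next separate the values of $\delta$. Let $F_\lambda$ be the distribution function of $W(Z)$ when $Z$ is uniform and $\eta\sim\mathcal M_\lambda$. Values of $W$ in different cells are independent, so $\mathbb E\delta=\Gamma(F_\lambda)+O(ah^d)$. With (8), this gives $\delta=\Gamma(F_\lambda)+O_P(n^{-1/2})$. Since $F_\lambda$ is affine in $\lambda$,
$$\Gamma(F_0)-\tfrac12\{\Gamma(F_\lambda)+\Gamma(F_{-\lambda})\}=2\|F_\lambda-F_0\|_2^2. \tag{11}$$
The characteristic functions of $F_\lambda$ and $F_0$ differ at $t$ by
$$\frac\lambda2\sum_{Q\in\mathcal G}\int_Qe^{\mathrm itW_0}\big\{e^{-\mathrm iT\theta_Q}A_t+e^{\mathrm iT\theta_Q}S(a\{t\chi+T\})\big\}\,dz .$$
For $t>0$, the second term in braces has modulus at most $\pi^{-R}\le n^{-2}$. Plancherel's identity gives $\|F_\lambda-F_0\|_2^2\ge cG-Cn^{-4}$. By (11), one of $\Gamma(F_{\pm\lambda})$ differs from $\Gamma(F_0)$ by at least $cG$. The two-prior argument completes the proof. ∎

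### A.3 A nearly flat function with regularly distributed values

For $|W|\le1/2$, define
$$\varphi_W(t)=\int e^{\mathrm itW(z)}dz,\qquad\mathcal R(W)=\int(1+|t|)^\beta|\varphi_W(t)|\,dt .$$
If $\mathcal R(W)\le M$, Fourier inversion gives $\rho\le M$ and $|\rho(t+u)-\rho(t)|\le M|u|^\beta/\pi$. As $\rho$ is supported on an interval of length one, Assumption 2 follows.

**Lemma 4.** Let $1+\beta<d/(2s)$. There is a random function $W_0$, with $W_0\circ\iota=-W_0$ and $\|W_0\|_{C^s}\le1/4$, such that the following hold for all large $K$.

(a) There are a nonrandom $\iota$-invariant family $\mathcal G$ of cubes of side $h=2^{-K}$, of total volume at least $1/2$, and random numbers $\theta_{\iota Q}=-\theta_Q$, such that $|W_0-\theta_Q|\le Ch^sK^{-2}$ on every $Q\in\mathcal G$.

(b) The function (7) satisfies $\mathbb E\mathcal R(W)\le C_*$ if $\eta$ is independent of $W_0$. The same bound holds if, given $(W_0,\theta)$, $\eta$ has law $\mathcal M_\lambda$ with $|\lambda|\le T^{-\beta}$. The constant $C_*$ depends only on $(s,d,\beta)$.

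*Proof.* Work on the torus with the supremum distance. For a dyadic cube $Q$ of level $l\ge3$, let $\zeta_Q$ be $\mathbf 1_Q$ convolved with a smooth probability kernel rescaled to radius $r_l=2^{-l}/(8dl^2)$. At each level these functions sum to one, and at most $2^d$ of them are nonzero at any point.

Take variables $\xi_{\iota Q}=-\xi_Q$ that are otherwise independent, with a fixed symmetric $C^\infty$ density supported on $[-1,1]$. Define
$$W_0=\sum_{l\ge3}a_l\sum_{Q\text{ of level }l}\xi_Q\zeta_Q,\qquad a_l=c\,r_l^s\,l^{-2}.$$
The inner sum has Hölder norm at most $Cr_l^{-s}$, so $\|W_0\|_{C^s}\le1/4$ for small $c$.

(a) Let $K'=K-\lceil\log_2(16d)\rceil$, and let $\theta(z)$ be the part of the series with $l\le K'$. Discard each cube of side $h$ that comes within $r_l$ of a level-$l$ grid hyperplane for some $3\le l\le K'$. The discarded volume is at most $\sum_{l=3}^{K'}2d\,2^l(r_l+h)\le1/2$. On each remaining cube $\theta(z)$ equals a constant $\theta_Q$. Moreover $|W_0-\theta|\le\sum_{l>K'}a_l\le Ch^sK^{-2}$.

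(b) Fix $\gamma$ with $2(1+\beta)<\gamma<d/s$. Put
$$E(t)=(1+|t|)^{-\gamma},\qquad l(t)=3+\lceil(\gamma/d)\log_2(1+|t|)\rceil ,$$
so that $2^{-dl(t)}\le E(t)$.

Outside a set of pairs $(z,z')$ of measure $C2^{-ld}$, both $z'$ and $\iota z'$ are farther than $2^{1-l}$ from $z$. For such a pair, some level-$l$ variable $\xi_Q$ enters $W_0(z)$ with coefficient at least $2^{-d}a_l$ and does not enter $W_0(z')$. If $l\le l(t)$, then $a_l|t|$ grows at least as a positive power of $|t|$, because $\gamma s<d$. The characteristic function of $\xi_Q$ decays faster than every power. Integrating out this one variable therefore gives, for $l\le l(t)$,
$$\big|\mathbb E_{\xi_Q}e^{\mathrm ita_l\zeta_Q(z)\xi_Q}\big|\le CE(t). \tag{12}$$

We have $\mathbb E|\varphi_W(t)|^2=\iint\mathbb Ee^{\mathrm it\{W(z)-W(z')\}}dz\,dz'$. If $\eta$ is independent of $W_0$, then (12) with $l=l(t)$ bounds this by $CE(t)$. The same argument applies under $\mathcal M_\lambda$ when $l(t)>K'$, since (10) involves only levels up to $K'$.

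It remains to treat $\mathcal M_\lambda$ when $l(t)\le K'$. Pairs in the same cell contribute at most $2h^d\le2E(t)$. For the other pairs, change measure to $\mathcal M_0$. This inserts the brackets from (10) for the two cells. Expanding their cosines into exponentials gives terms indexed by $j,j'\in\{-1,0,1\}$, with coefficients at most $|\lambda|^{|j|+|j'|}$ in modulus.

In such a term, the variables of level at most $K'$ occur with frequency $t+jT$ at $z$, and with frequency $-(t+j'T)$ at $z'$. Apply (12) at level $\min\{l(t+jT),K'\}$, or apply it with the roles of the two points exchanged. Since $2^{-dK'}\le E(t)$, the integral of the term has modulus at most
$$C|\lambda|^{|j|+|j'|}\min\{E(t+jT),E(t+j'T)\}+CE(t).$$
Bounding the minimum by the geometric mean, we obtain in every case
$$\mathbb E|\varphi_W(t)|\le C\big\{E(t)^{1/2}+|\lambda|E(t-T)^{1/2}+|\lambda|E(t+T)^{1/2}\big\}.$$
As $\gamma/2>1+\beta$, it follows that $\mathbb E\mathcal R(W)\le C(1+|\lambda|T^\beta)\le C_*$. ∎

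Suppose that $M\ge300C_*$, and take up to three priors covered by part (b). We can fix a realization of $(W_0,\theta)$ for which their conditional means of $\mathcal R(W)$ sum to at most $3C_*$. By Markov's inequality, each prior then gives mass at least $0.99$ to $\mathcal P_\beta$. We call such a realization *regular* for these priors.

## Appendix B. Proofs of main results

### Proof of Theorem 1

The pilot projection has bias $O(\varepsilon)$. Bernstein's inequality and a union bound over its coefficients give $\max_i\|u_i\|_\infty\le C\varepsilon\log n$ with probability at least $1-n^{-1}$. The exceptional event contributes at most $2/n$ to the risk. We condition on pilots satisfying this bound.

There is a constant $r_0>0$ such that $\nu$ is holomorphic, bounded and Lipschitz on the complex polydisc of radius $r_0$ about any point of $[1/L,L]^4$. Hence, for a small constant $c_1$, we have $|\nu(\omega)-v(z)|\le\tau$ on the polydisc of radius $c_1\tau$ about $\hat p(z)$.

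There are at most $4^j$ multi-indices of order $j$, and $4b/(c_1\tau)\le1/2$. The Taylor series below therefore converge geometrically, and their tails beyond $J$ carry a factor $2^{-J}\le n^{-1}$. We also use the following consequence of $f_2\ge1/L$ and $\rho\le M$:
$$\int|H(v(z))|\,dz\le LM\int|H(t)|\,dt\qquad\text{for every measurable }H. \tag{13}$$

*Step 1: the distribution function.* For real $x$ and complex $|u|\le1$, we have $|\Phi(x+u)-\mathbf 1(x\ge0)|\le Ce^{-x^2/4}$. Take $k=\Phi\{(t-\cdot)/\tau\}$, and subtract the linear function $\omega_2\mathbf 1\{v(z)\le t\}$ from $\omega_2k(\nu(\omega))$. Cauchy's estimate gives, for $j=|\alpha|\ge1$,
$$|w_\alpha(z)|\le\mathbf 1(j=1)+C(c_1\tau)^{-j}e^{-\{t-v(z)\}^2/(4\tau^2)}.$$
By (13), the exponential factor has $L^1$ norm $O(\tau)$ and $L^2$ norm $O(\tau^{1/2})$. Apply (1) to the linear term and Lemma 2 to the others. Uniformly in $t$,
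$$\big[\mathbb E\{\tilde F(t)-F*\phi_\tau(t)\}^2\big]^{1/2}\lessapprox(n\varepsilon)^{-1/2}+\varepsilon\Delta+\varepsilon^{1/2}\Delta^2 .$$
By (2), the first term is at most a constant multiple of the last.

For the smoothing error, note that
$$F(t+u)+F(t-u)-2F(t)=\int_0^u\{\rho(t+u')-\rho(t-u')\}\,du' .$$
Assumption 2 and Minkowski's inequality give $\|F*\phi_\tau-F\|_2\le C\tau^{1+\beta}$. Projection onto a closed convex set containing $F$ cannot increase the distance to $F$. Thus $e=\|F^\circ-F\|_2$ satisfies
$$\mathbb Ee^2\lessapprox R_n:=\varepsilon^{2+2\beta}+\varepsilon^2\Delta^2+\varepsilon\Delta^4,\qquad\|\hat F-F\|_2\le e+C\tau^{1+\beta}. \tag{14}$$

*Step 2: the higher-order terms for $\hat k$.* Condition also on the second part of the data. Define
$$H(t)=\int\big\{|\rho(t-u)-\rho(t)|+\tau^{-1}|(F^\circ-F)(t-u)|\big\}\,\tau^{-1}e^{-u^2/(4\tau^2)}\,du .$$
By Minkowski's inequality and (13), $\|H\circ v\|_2\le C\vartheta$, where $\vartheta=\tau^\beta+e/\tau\ge\tau$.

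The functions $\hat k$ and $\hat k'=2\hat F-1$ are bounded by a constant on $I$, and
$$\hat k''=2\rho*\phi_\tau+2(F^\circ-F)*\phi_\tau' .$$
Using $\int\phi_\tau'=0$, we obtain, for real $t$ and complex $|u|\le\tau$,
$$|\hat k''(t)|\le C\{1+H(t)\},\qquad|\hat k'''(t+u)|\le CH(t)/\tau .$$
Split $\hat k$ into its quadratic Taylor polynomial at $v(z)$ and a remainder. Apply Cauchy's estimate with radius $r_0$ to the first part, and with radius $c_1\tau$ to the second. This gives
$$|w_\alpha(z)|\le C\{1+H(v(z))\}\,r_0^{-j}+C\tau^2H(v(z))\,(c_1\tau)^{-j}.$$
So $\|w_\alpha\|_2\le C(1+\vartheta)$ for $j=2$, and $\|w_\alpha\|_2\le C\tau^2\vartheta(c_1\tau)^{-j}$ for $j\ge3$.

By Lemma 2, the conditional mean absolute error from all orders $j\ge2$, including the Taylor tail, is at most
$$C(1+\vartheta)\tau^2\Delta^2+C\tau^2\vartheta\Delta\le C(\tau^2\Delta^2+\tau^2\vartheta^2)\lessapprox R_n+e^2 .$$

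*Step 3: the risk.* Let $\mathbb P_1,\mathbb P_2$ be the empirical measures of the third part. Lemma 1, (14) and Step 2 show that, before truncation,
$$\hat\delta-\delta=(\mathbb P_1-P_1)\hat\psi_1+(\mathbb P_2-P_2)\hat\psi_2+\mathrm{Rem},\qquad\mathbb E|\mathrm{Rem}|\lessapprox R_n. \tag{15}$$
The functions $\hat\psi_i$ are uniformly bounded, so the first two terms contribute $O(n^{-1/2})$.

If $s\le d/4$, then $\Delta^2\le\varepsilon$, and so $\varepsilon\Delta^4\le\varepsilon^2\Delta^2$. If $s>d/4$, then $\varepsilon\Delta^4=\varepsilon^{1+4d/(4s+d)}$ is polynomially smaller than $n^{-1/2}=\varepsilon^{1+d/(2s)}$. Together with (2), this proves the risk bound. It also shows that $\mathbb E|\mathrm{Rem}|=o(n^{-1/2})$ when $s>s_\beta$.

*Step 4: the normal limit.* Since $F$ is $M$-Lipschitz and $\hat F$ is monotone, $\|\hat F-F\|_\infty\le C\|\hat F-F\|_2^{2/3}$. Also $\|\hat k-k_0\|_\infty\le Ce+\tau$. Differentiating $\omega_2\hat k(\nu(\omega))$ now shows that $\|\hat\psi_i-\psi_i\|_\infty\to0$ in probability, uniformly over the model.

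Under $P_2$ we have $\mathbb E(V\mid X)=1$ and $\mathbb Ek_0'(V)=0$. Hence
$$\mathbb E\big[(V-1)\{k_0'(V)-\mu(X)\}\big]=\mathbb E\{V\,\mathrm{sgn}(V-V')\}=\delta/2 .$$
The bound $\rho\le M$ implies $\delta\ge c$. By the Cauchy–Schwarz inequality and Assumption 1, $\sigma\ge c$.

The third part has size $n\{1-o(1)\}$. The Berry–Esseen theorem, applied conditionally to the bounded summands in (15), gives the uniform normal limit. Chebyshev's inequality gives uniform consistency of $\hat\sigma$. Finally, $c\le\delta\le2-2L^{-4}$, so truncation occurs with vanishing probability. ∎

### Proof of Theorem 2

We establish each of the three terms in the rate.

*The parametric term.* Take $W=t(z_d-1/2)(1+z_1)$ with $t\in[1/16,1/8]$. It integrates to zero in $z_d$, so $g\equiv1$. The variable $V-1$ is $t$ times the product of independent $U(-1/2,1/2)$ and $U(1,2)$ variables. Its density is Lipschitz and compactly supported, so these pairs belong to $\mathcal P_\beta$. They also belong to $\mathcal P_{\rm mon}$.

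Here $\delta$ is a positive multiple of $t$. The $\chi^2$ divergence for one observation between parameters $t$ and $t'$ is $O(|t-t'|^2)$. Choosing $|t-t'|=cn^{-1/2}$ gives the lower bound $cn^{-1/2}$.

*The quadratic term.* We may assume that $s<d/4$, in which case Lemma 4 applies. Take $h\asymp n^{-2/(4s+d)}$ with $n^2a^4h^d$ sufficiently small. Compare $\eta=0$ with independent random signs on the cells, and fix a realization of $W_0$ that is regular for both priors.

With $\eta'$ an independent copy of $\eta$, the likelihood ratio of the two laws of the data has second moment
$$\mathbb E\Big(1+a^2\sum_{\rm cells}\eta_Q\eta_Q'\int\frac{\chi_Q^2+\chi_{\iota Q}^2}{1+W_0}\Big)^n\le\cosh(4na^2h^d)^{h^{-d}/2}\le e^{4n^2a^4h^d}.$$
Their total variation distance is therefore at most $1/4$.

Let $\mathcal E$ be the set of pairs $(z,z')$ in different cells with $\chi(z)=\chi(z')=1$ and $|W_0(z)-W_0(z')|\le a/2$. Divide $[-1/4,1/4]$ into $\lceil1/a\rceil$ equal intervals, and count the pairs whose values share an interval. The Cauchy–Schwarz inequality gives
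$$|\mathcal E|\ge4^{-d}/\lceil1/a\rceil-2h^d\ge ca. \tag{16}$$
By Jensen's inequality, the random signs do not decrease $\mathbb E|W(z)-W(z')|$ for any pair. On $\mathcal E$ they raise it from at most $a/2$ to at least $a$. Thus the prior mean of $\delta$ increases by at least $ca^2$.

By (8), the prior standard deviation is $O(ah^{d/2})=o(a^2)$. The two-prior argument gives the lower bound $ca^2\asymp n^{-4s/(4s+d)}$.

*The term involving $\beta$.* We may assume that $2(1+\beta)s/(2s+d)<1/2$. This is equivalent to $1+2\beta<d/(2s)$, so Lemma 4 applies. Choose $h$ as in Lemma 3, which gives $T\asymp\varepsilon^{-1}\log n$. Put $\lambda=T^{-\beta}$, and fix a realization that is regular for $\mathcal M_0$ and $\mathcal M_{\pm\lambda}$.

For $|t-T|\le1$ and $z\in Q\in\mathcal G$, Lemma 4(a) yields
$$|tW_0(z)-T\theta_Q|\le1/4+CTh^sK^{-2}\le1 .$$
The sum of integrals in Lemma 3 therefore has real part at least $2^{-d-2}\cos1$. It follows that
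$$G\ge cT^{-2-2\beta}\ge c\,\varepsilon^{2+2\beta}/\log^4n .$$
Since $\sqrt n\,G\to\infty$, Lemma 3 completes the proof. ∎

### Proof of Proposition 1

Use (7) with independent random signs and a regular $W_0$. Take $h\asymp n^{-1/(2s+d)}$ with $nh^da^2$ sufficiently small. The bound (16) still holds, because $s<d$. The regret is the integral over $(z,z')$ of the nonnegative loss
$$|W(z)-W(z')|-\{W(z)-W(z')\}\,\mathrm{sgn}\{\tilde v(z)-\tilde v(z')\}.$$

Fix a pair in $\mathcal E$, and fix the signs outside its two cells. The sign configurations $(1,-1)$ and $(-1,1)$ at $(z,z')$ make $W(z)-W(z')$ at least $3a/2$ and at most $-3a/2$, respectively. Their $\chi^2$ divergence per observation is $O(a^2h^d)$, so the laws of the data are within total variation distance $1/2$. The two expected losses therefore sum to at least $3a/2$.

Each configuration has prior probability $1/4$. By regularity, both belong to $\mathcal P_\beta$ for at least a fraction $0.92$ of the remaining signs. Hence the loss, multiplied by the indicator of $\mathcal P_\beta$, has mean at least $a/3$.

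The integral of this product over $\mathcal E$ lies in $[0,5a|\mathcal E|]$ and has mean at least $a|\mathcal E|/3$. It is therefore at least $a|\mathcal E|/6\ge c\varepsilon^2$ with probability at least $1/30$. ∎

### Proof of Theorem 3

*Upper bound.* Fix $z_1,\dots,z_{d-1}$ and change variables from $z_d$ to $v$. The contribution of this line to $\rho$ is $f_2/\partial_dv$, evaluated at the inverse of $v$, on an interval, and is zero elsewhere. On that interval it is bounded and Hölder of order $\min(s-1,1)$, with uniform constants. The two endpoints add $O(|u|^{1/2})$ to its $L^2$ modulus of continuity.

Integrating over the lines gives Assumption 2 with $\beta=\min(s-1,1/2)$ and a possibly larger constant. Theorem 1 now gives the claims, since $4s/(4s+d)\ge\min\{1/2,\,3s/(2s+d)\}$.

*Lower bound.* The parametric bound was proved above, so assume that $\kappa_{\rm mon}<1/2$. We modify the grid of Section A.2. Let $\iota$ be the reflection $z_d\mapsto1-z_d$. Take $h$ as in Lemma 3 with $1/h$ an odd integer, shift the grid by $h/2$ in the last coordinate, and intersect the cubes with $[0,1]^d$.

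The reflection pairs the cubes into at most $h^{-d}$ cells of volume at most $2h^d$, so the proof of Lemma 3 is unchanged. Near the faces $z_d=0$ and $z_d=1$, the function $\chi$ does not depend on $z_d$, and it agrees on the two faces.

Let $\mathcal G$ contain all cubes, with $\theta_Q=0$ and $\lambda=1$. Put
$$B(z)=(z_d-1/2)/4,\qquad W_0=B+c_2T^{-s}\sin(TB),$$
where $c_2$ is a small positive constant if $s\le3/2$, and $c_2=0$ otherwise. Every resulting density satisfies Assumption 1. Moreover $\partial_dv=1/4+O(T^{1-s}+h^{s-1})$. All three priors are thus supported on $\mathcal P_{\rm mon}$.

For $|t-T|\le1/a$, the $j$th derivative of $A_t$ in $z_d$ is $O\{(R/h)^j\}$, and $R/(hT)=O(h^{s-1})$ is polynomially small. Integrate by parts a sufficiently large fixed number of times. Only the first integration produces a boundary term. We obtain, for $t'\ge T/2$,
$$\int e^{\mathrm it'B}A_t\,dz=\frac{8\sin(t'/8)}{t'}\,\bar A_t+O(T^{-2}), \tag{17}$$
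where $\bar A_t\ge2^{-d}$ is the integral of $A_t$ over the face $z_d=1$.

If $s>3/2$, then $W_0=B$. Using (17) with $t'=t$ on the whole window $|t-T|\le1/a$ gives
$$G\ge c/(aT^4)\asymp\varepsilon^3/\log^4n .$$

If $s\le3/2$, expand
$$e^{\mathrm itW_0}=e^{\mathrm itB}\Big\{1+\frac{c_2t}{2T^s}\big(e^{\mathrm iTB}-e^{-\mathrm iTB}\big)+O(T^{2-2s})\Big\}.$$
By (17), for $|t-T|\le1$,
$$\int e^{\mathrm itW_0}A_t\,dz=-\frac{c_2t}{2T^s}\int e^{\mathrm i(t-T)B}A_t\,dz+O(T^{-1}+T^{2-2s}).$$
The last integral has real part at least $c$, so the left side has modulus at least $cT^{1-s}$. Hence $G\ge cT^{-2s}\ge c\,\varepsilon^{2s}/\log^3n$.

In both cases $G\ge cn^{-\kappa_{\rm mon}}/\log^4n$, and Lemma 3 gives the result. ∎
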